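# The Limits of Lossless Feature Pruning in Learning for Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sound pruning of Hao, Chen, Trevizan and Thiébaux removes Weisfeiler-Leman (WL) features that duplicate others on the training states, although the learnt model is meant for larger tasks. We determine how much can be pruned without losing information on any task, and how large tasks must be to reveal this. We consider the instance learning graphs of all tasks over fixed predicates, not all unary, with no state invariants, nullary atoms or repeated arguments. We give an explicit basis of the WL features and show that all linear dependencies arise from proportional pairs. Optimal lossless pruning is therefore unique, and computable in linear time per WL iteration. For features from $L\ge2$ iterations on tasks with $n$ objects, where $n$ is at least the largest arity, every spurious dependency fails on a task with at most $(\lfloor L/2\rfloor+2)n$ objects. This is tight up to $2n$: given a binary predicate and $n\ge 3$, two independent features can agree on every task with fewer than $\lfloor L/2\rfloor n$ objects.

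## 1 Introduction

Linear models over Weisfeiler-Leman Features (WLFs) are an effective way of learning search guidance from small planning tasks [5]. They also contain many features that appear to measure the same thing. Hao et al. [9] call two features redundant when they agree on the training states. They prove that pruning as many features as possible, while keeping those needed to compute the rest, is NP-complete. Their MaxSAT method `msat` removes between 4.8% and 95% of the features on standard benchmarks. They also enlarge the training set with states from A$^\star$ search trees.

Two features may agree on the training states because they agree everywhere, or because no training state separates them. Only in the first case is pruning guaranteed to be harmless on test tasks. This raises two questions. How much can be pruned without any loss, even if equality is replaced by a stronger test such as linear dependence? And can more states from the same small tasks tell the two cases apart?

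We answer both questions for pruning that knows the predicates of a domain but not its invariants, under the conventions of Section 2.1. Our first contribution is a basis. We call a WL colour of iteration $l\ge1$ *primary* if its node is the midpoint of a non-backtracking walk of length $2(l-1)$ between objects. The initial colours are primary too. Every feature is a multiple of a primary one, and no primary feature is a function of finitely many others. A lossless pruning must therefore keep exactly the primary features and those they depend on, if it is to be minimal and closed under dependency. No MaxSAT solver is needed to find it.

Our second contribution is a nearly exact size threshold. Consider features collected with $L\ge2$ iterations on tasks with at most $n$ objects. Let $N(n,L)$ be the task size needed to refute all spurious linear identities among them. If some predicate is binary, and $n$ is at least 3 and at least the largest arity, then

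$$\lfloor L/2\rfloor\, n\ \le\ N(n,L)\ \le\ (\lfloor L/2\rfloor+2)\,n. \tag{1}$$

The upper bound is linear in $L$, although a feature describes a tree whose size can be exponential in $L$. The lower bound already holds for equality of two features. With four iterations, `msat` can lose a feature of an $n$-object task even when it is given every state of every task with fewer than $2n$ objects.

Section 2 fixes the setting. Section 3 identifies the features that are always redundant, and Section 4 proves that there are no others. Section 5 gives the lower bound on task size. Sections 6 and 7 discuss related work and open questions.

## 2 Background

### *2.1 Tasks and Their Graphs*

Fix a finite set of predicates of positive arity, including a predicate $R$ of arity $q\ge2$. Let $r$ be the largest arity. Since WLFs ignore actions, a *task* is any finite set of objects together with a state and a goal. Both are sets of atoms, and the arguments of an atom are pairwise distinct. Each training state is treated as a task.

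We identify a task with its Instance Learning Graph [5]. This graph has a node for each object, all with the same label. It also has a node for each atom of the state or goal, labelled by its predicate and by whether it lies in the state, the goal or both. An edge labelled $i$ joins an atom to its $i$-th argument. The graph is simple and bipartite, and a disjoint union of tasks is a task.

We write $d$ for graph distance. A walk is *non-backtracking* if it never traverses the same edge twice in succession.

### *2.2 WL Features and Pruning*

The colour $c^0(u)$ of a node $u$ is its label. For $l\ge1$,

$$c^l(u)=\big(c^{l-1}(u),\ \{\!\{(c^{l-1}(w),\iota)\mid uw\text{ is an edge labelled }\iota\}\!\}\big).$$

We call $l$ the *level* of this colour. It *directly depends* on the colours on the right-hand side, and *depends* is the transitive closure of this relation. If a colour occurs in a task, so does every colour it depends on.

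A colour $c$ is also a feature, whose value $c(G)$ is the number of nodes of $G$ with that colour. It is *$n$-small* if it occurs in some task with at most $n$ objects. A *collected feature set* $\mathbf C$ consists of all colours of level at most $L$ in finitely many training tasks.

MaxFeaturePrune [9] asks for a smallest subset of $\mathbf C$ that is closed under dependency and meets every maximal set of features that agree on the training tasks. We study the corresponding guarantee for all tasks.

**Definition 2.1** (Lossless Pruning)**.** A set $\mathbf K\subseteq\mathbf C$ is *lossless* if any two tasks that agree on all features in $\mathbf K$ agree on all features in $\mathbf C$.

### *2.3 Covers*

A *cover* of $G$ is a graph with a label-preserving homomorphism to $G$ that maps the edges at each node bijectively to the edges at its image. A node lies *over* its image. By induction on the level, the two have the same colours.

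A finite cover of a task is a task. Indeed, the arguments of an atom have distinct images. Moreover, two atom nodes with the same predicate and arguments would have the same image and a common neighbour, which the bijection forbids.

Let $y',y''$ be distinct nodes over $y$, and let $y'z'$ and $y''z''$ be their edges over an edge $e=yz$. *Switching* $e$ at $y',y''$ replaces these edges by $y'z''$ and $y''z'$. The result is again a cover.

The *unfolding* $U(G,u)$ is the rooted tree of non-backtracking walks from $u$, with labels inherited from $G$. It is a cover of $G$. The following fact is standard [1, 10], and we recall the argument for labelled graphs.

**Lemma 2.2.** *Two nodes have the same colour at level $l$ if and only if their unfoldings, truncated at depth $l$, are isomorphic as rooted labelled trees.*

*Proof.* The colour can be computed in the unfolding and uses only depths up to $l$. Conversely, build the isomorphism from the roots outwards, so that nodes matched at depth $i$ agree at level $l-i$. For $i<l$, their neighbours can be matched preserving edge labels and colours of level $l-i-1$. Their parents, if any, already agree in both respects, so this matching can be chosen to pair the parents. □

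## 3 Features That Are Always Redundant

Different colours can describe one tree from different roots. We make this precise by forgetting the root.

**Definition 3.1** (Pattern)**.** Let $c=c^l(u)$. Choose $\rho\in\{l,l+1\}$ to be even if $u$ is an object and odd if $u$ is an atom. Truncate $U(G,u)$ at depth $\rho$, and mark the nodes at depth $\rho$, which are objects, as *open*. The *pattern* $T_c$ is this labelled and marked tree, taken up to unrooted isomorphism. Let $\alpha(c)$ be the number of its automorphisms that fix the original root.

The label of an atom determines its edge labels and the labels of its neighbours. Hence the truncations at depths $l$ and $\rho$ determine each other, and by Lemma 2.2 the definition depends only on $c$.

**Proposition 3.2.** *If $T_c=T_{c'}$, then $\alpha(c)\,c(G)=\alpha(c')\,c'(G)$ for every task $G$.*

*Proof.* Count the label-preserving homomorphisms from $T_c$ to $G$ that are bijective on the edges at every node that is not open. Those sending the root to $w$ correspond bijectively to rooted isomorphisms from $T_c$ to the depth-$\rho$ truncation of $U(G,w)$. There are $\alpha(c)$ of them if $w$ has colour $c$, and none otherwise. The total is thus $\alpha(c)c(G)$, and it was defined without reference to the root. □

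**Definition 3.3** (Primary Colour)**.** Every colour of level 0 is *primary*. For $l\ge1$, the colour $c^l(u)$ is *primary* if $u$ is the midpoint of a non-backtracking walk of length $2(l-1)$ whose ends are objects.

By Lemma 2.2, this is a property of the colour. At level 1, the primary colours are those of objects.

**Proposition 3.4.** *Every colour that is not primary depends on a primary colour with the same pattern.*

*Proof.* Let $c=c^l(u)$ be non-primary, so $l\ge1$. By induction, it suffices to find a colour with the same pattern on which $c$ directly depends. If $\rho=l$, then $c^{l-1}(u)$ has the same $\rho$ and hence the same pattern.

Otherwise $\rho=l+1$, and the nodes of $U(G,u)$ at depth $l-1$ are objects. Since $c$ is not primary, $l\ge2$ and these nodes lie in at most one branch of the root. If there are none, then both $c$ and $c^{l-1}(u)$ have the whole unfolding as their pattern, with no open nodes.

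Suppose they lie in the branch of the neighbour $w$. The pattern of $c^{l-1}(w)$ is obtained by truncating the same tree at distance $l$ from $w$. Within the branch of $w$, this is truncation at distance $l+1$ from $u$. All other nodes are within distance $l-2$ of $u$, and so within distance $l-1$ of $w$. They belong to both patterns and are open in neither. The patterns are therefore equal. □

**Example 3.5.** In Blocks World, suppose that block $b$ occurs only in the achieved goals $\mathit{on}(a,b)$ and $\mathit{ontable}(b)$. The colour of $\mathit{on}(a,b)$ at level 2 is primary. Its pattern is shared by $\mathit{on}(a,b)$ at level 3, by $b$ at levels 3 and 4, and by $\mathit{ontable}(b)$ at level 4. Every automorphism of the pattern fixes these three nodes, so the five features are equal on all tasks.

## 4 Separating the Primary Features

We now show that the primary features are linearly independent, even on fairly small tasks. The idea is to give one or two objects so many atoms that every colour which sees them ceases to be $n$-small. We arrange for one node to see these objects along two routes. A single switch then gives the routes to two different nodes, which destroys exactly one more occurrence of the chosen colour.

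### *4.1 Small Covers with Two Shortest Routes*

**Lemma 4.1.** *Let $G$ be a connected task, and let $v$ be the midpoint of a non-backtracking walk of length $2m\ge2$. There is a cover $\hat G$ with at most $\lceil m/2\rceil$ nodes over each node of $G$, and a node $\hat v$ over $v$, with the following property. Two walks of length $m$ leave $\hat v$ by different edges, and each ends at distance exactly $m$ from $\hat v$.*

*Proof.* Start from $k\le\lceil m/2\rceil$ disjoint copies of $G$, called sheets. Write $y^j$ for the copy of $y$ in sheet $j\in\{0,\dots,k-1\}$, and put $\hat v=v^0$. We define a function $\lambda$ with $\lambda(\hat v)=0$ that changes by at most 1 along each edge. A switch at two nodes with equal $\lambda$ preserves this property. It then suffices to obtain two walks that leave $\hat v$ by different edges and increase $\lambda$ by 1 at each of $m$ steps.

*Case 1: $v$ lies on a cycle.* Take a shortest cycle through $v$. It has length $2g$ with $g\ge2$. Let $\bar v$ be the node opposite $v$, and let $P,P'$ be the two halves of the cycle between them.

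We have $d(v,\bar v)=g$. Otherwise, a shortest path from $v$ to $\bar v$ would have a segment that meets the cycle only at its ends and is shorter than both arcs between those ends. This segment and an arc containing $v$ would form a shorter cycle through $v$.

Put $k=\lceil m/g\rceil$. Let $z_j=v$ for even $j$ and $z_j=\bar v$ for odd $j$, and define

$$\lambda(y^j)=jg+d(z_j,y).$$

For $1\le j<k$, the copies of $z_j$ in sheets $j-1$ and $j$ both have value $jg$. At these copies, switch the edge of $P$ incident to $z_j$. Since $g\ge2$, no edge is switched twice.

Start one walk along each of $P$ and $P'$. A walk that crosses sheet $j-1$ along $P'$ reaches $z_j^{j-1}$, and continues along $P$ in sheet $j$. A walk that crosses it along $P$ reaches $z_j^{j}$, and continues along $P'$ in sheet $j$. As $P$ and $P'$ are shortest paths, both walks increase $\lambda$ for $kg\ge m$ steps.

*Case 2: $v$ lies on no cycle.* The two halves of the given walk, read from $v$, enter different components of $G-v$. Suppose one half returns to $v$. Then the component it first entered contains a cycle, since a non-backtracking walk in a tree never revisits a node. Replace that half by a walk that follows a shortest path to this cycle and then keeps going round it. We obtain non-backtracking walks $W,W'$ of length $m$ that never return to $v$ and share no other node.

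Put $k=\lceil m/2\rceil$ and $A_j=\{W(2j),W'(2j)\}$, and define

$$\lambda(y^j)=2j+d(A_j,y).$$

For $i\in\{0,1,2\}$ with $2j+i\le m$, we have $d(A_j,W(2j+i))=i$. This follows from bipartiteness and from $W(2j+2)\notin A_j$. The same holds for $W'$.

Thus, for $1\le j<k$, the copies of $W(2j)$ in sheets $j-1$ and $j$ both have value $2j$. At these copies, switch the edge from $W(2j)$ to $W(2j+1)$, and do likewise for $W'$. The edges switched in any one sheet have different endpoints on the side of the bipartition containing $v$, so no edge is switched twice. Since $W$ does not backtrack, the cover contains the walk

$$v^0,\ W(1)^0,\ W(2)^0,\ W(3)^1,\ W(4)^1,\ W(5)^2,\ \dots$$

This walk increases $\lambda$ at every step, as does the corresponding walk for $W'$. □

### *4.2 Isolating One Feature*

Let $n\ge r$. Call an object *overloaded* if it is the first argument of more than $(n-1)(n-2)\cdots(n-q+1)$ atoms with predicate $R$. This cannot happen in a task with at most $n$ objects. If an overloaded object $x$ satisfies $d(u,x)<j$, then $c^j(u)$ equals or depends on $c^1(x)$, and so is not $n$-small.

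**Lemma 4.2.** *Let $n\ge r$, and let $c$ be an $n$-small primary colour of level $l\ge2$. There are tasks $H_1,H_2$, each with at most $(\lfloor l/2\rfloor+2)n$ objects, such that $c(H_1)=c(H_2)+1$ and $c'(H_1)=c'(H_2)$ for every other $n$-small colour $c'$ of level at most $l$.*

*Proof.* Let $c$ occur at $v$ in a connected task $G$ with at most $n$ objects. Apply Lemma 4.1 with $m=l-1$, noting that $\lceil m/2\rceil=\lfloor l/2\rfloor$. Let $u_1,u_2$ be the neighbours of $\hat v$ on the two walks, and let $X$ be the set of their final nodes. By parity, $X$ consists of objects. We have

$$d(\hat v,X)=m,\qquad d(u_1,X)=d(u_2,X)=m-1.$$

Let $G_1$ be the disjoint union of $\hat G$ and one more copy of $G$, in which the copy of $v$ is called $v'$. Obtain $G_2$ by switching, at $\hat v$ and $v'$, the edge of $G$ under $\hat vu_1$. Thus $u_1$ is adjacent to $v'$ instead of $\hat v$ in $G_2$. Both graphs cover $G$, with the same nodes and the same map to $G$.

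Let $D$ be the task consisting of $X$, a set $Z$ of $n$ new objects, and all state atoms $R(x,z_2,\dots,z_q)$ with $x\in X$ and distinct $z_2,\dots,z_q\in Z$. Form $H_i$ by gluing $D$ to $G_i$ along $X$. These tasks have the stated size, and every object of $X$ is overloaded in both.

Let $\delta_i(u)$ be the distance from $u$ to $X$ in $H_i$. If $\delta_i(u)<j$, the level-$j$ colour of $u$ in $H_i$ is not $n$-small. If $\delta_i(u)\ge j$, this colour is the one that $u$ had before gluing. This follows by induction on $j$, as gluing changes only the neighbourhoods of nodes in $X$. The colour before gluing does not depend on $i$: it is the colour of $u$ in $D$, or the colour of its image in $G$.

It remains to compare $\delta_1$ and $\delta_2$. The switch changes only the neighbourhoods of $u_1$, $\hat v$ and two nodes with $\delta_1=\infty$. Breadth-first search from $X$ therefore produces the same layers $0,\dots,m-1$ in both tasks. In $H_2$, layer $m$ gains $v'$ through $u_1$, retains $\hat v$ through $u_2$, and is otherwise unchanged.

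Hence, for $j\le l=m+1$, the conditions $\delta_1(u)\ge j$ and $\delta_2(u)\ge j$ are equivalent unless $(u,j)=(v',l)$. At level $l$, the node $v'$ has colour $c$ in $H_1$, and a colour that is not $n$-small in $H_2$. □

**Theorem 4.3.** *Let $n\ge r$ and $L\ge2$. The $n$-small primary colours of level at most $L$ are linearly independent as functions on the tasks with at most $(\lfloor L/2\rfloor+2)n$ objects.*

*Proof.* Suppose that a combination $f=\sum_c w_c\,c$ of these colours vanishes on all such tasks. Let $c$ have the largest level among the colours with $w_c\ne0$. If this level is at least 2, Lemma 4.2 gives $w_c=f(H_1)-f(H_2)=0$, a contradiction. So $f$ involves only node labels and level-1 colours of objects.

Let $K$ have $n+2$ objects and an empty goal, and let its state contain all possible $R$-atoms except one. Every object of $K$ is overloaded, so level-1 colours contribute nothing to $f(K)$. We can add an atom with any given label to $K$, using the missing tuple if its predicate is $R$. This changes $f$ by the weight of that label, which must therefore be zero. Now $f(K)$ is $n+2$ times the weight of the object label, so that weight is zero too.

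Finally, let $c=c^1(v)$ for an object $v$ of a task $G$ with at most $n$ objects. In the disjoint union of $G$ and $K$, overload $v$ using $R$-atoms whose other arguments lie in $K$. This changes $f$ by $-w_c$, so $w_c=0$. The tasks used for levels 0 and 1 have at most $2n+2\le3n$ objects. □

### *4.3 Optimal Lossless Pruning*

**Theorem 4.4.** *Let $\mathbf C$ be a collected feature set.*

1. *Each pattern of $\mathbf C$ has exactly one primary colour, and this colour is in $\mathbf C$. The primary colours in $\mathbf C$ form a basis of its span, as functions on all tasks.*
2. *Every linear identity among features of $\mathbf C$ that holds on all tasks is a combination of the two-term identities of Prop. 3.2.*
3. *A set $\mathbf K\subseteq\mathbf C$ is lossless if and only if it contains a colour of every pattern of $\mathbf C$.*
4. *The primary colours in $\mathbf C$, together with the colours they depend on, form the unique minimal lossless set closed under dependency. Given the WL colourings, it can be found in time linear in the size of the training graphs per iteration.*

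*Proof.* (1) and (2). Theorem 4.3, with $n$ and $L$ large enough, shows that any finite set of primary colours is independent. By Prop. 3.2, no two of them share a pattern. By Prop. 3.4 and closure of $\mathbf C$ under dependency, every colour in $\mathbf C$ is a positive multiple of a primary colour in $\mathbf C$. Substituting these multiples into an identity leaves one among primary colours, which must be trivial.

(3). Sufficiency follows from Prop. 3.2. Suppose that $\mathbf K$ misses the pattern of a primary colour $c\in\mathbf C$. By independence, there are tasks $G_1,\dots,G_p$ on which the $p$ primary features of $\mathbf C$ form an invertible integer matrix. Hence there are integers $a_i$ such that $\sum_i a_i\,c'(G_i)$ is non-zero for $c'=c$ and zero for every other primary $c'\in\mathbf C$. Choose an integer $M>\max_i|a_i|$. Compare the disjoint union of $M$ copies of each $G_i$ with that of $M+a_i$ copies of each $G_i$. These tasks agree on $\mathbf K$ and differ on $c$.

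(4). The stated set is lossless by (3). Every lossless set closed under dependency contains it, by (1), (3) and Prop. 3.4.

To compute it, let $b_i(u,w)$ say that some non-backtracking walk of length $i$ starts with the edge from $u$ to $w$. Then $b_1$ is always true, and $b_{i+1}(u,w)$ holds exactly when $b_i(w,w')$ holds for some neighbour $w'\ne u$ of $w$. Counting the true values at each node makes each update linear in total. For $l\ge2$, the colour $c^l(u)$ is primary exactly when $b_{l-1}(u,w)$ holds for two neighbours $w$, and $u$ is an object for odd $l$ or an atom for even $l$. One sweep from level $L$ down to level 0 adds the dependencies. □

Part (3) is a lower bound for every learner, linear or not: any smaller selection than one feature per pattern confuses two tasks that $\mathbf C$ separates. Part (4) does not conflict with the NP-completeness result of [9], where the redundant sets come from a sample and need not have this structure.

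## 5 How Large Must Training Tasks Be?

We now construct independent features that no small task can separate.

**Theorem 5.1.** *Suppose that $R$ is binary, $n\ge3$ and $2\le l\le L$. There is a task $G_n$ with $n$ objects and a set $F$ of primary colours of $G_n$, two at each level $l,\dots,L$, such that all features in $F$ agree on every task with fewer than $\lfloor l/2\rfloor n$ objects.*

*Proof.* The task $G_n$ has objects $a,b,y_1,\dots,y_{n-2}$, an empty goal, and the state

$$\{R(a,b),\ R(b,a),\ R(a,y_1),\ \dots,\ R(a,y_{n-2})\}.$$

We read these atoms as arcs. In any task, say that an object has type A, B or Y if its level-1 colour is that of $a$, $b$ or $y_1$, respectively. Each type has in-degree 1, and the out-degrees are $n-1$, 1 and 0.

At each odd level from $l$ to $L$, put the colours of $a$ and $b$ into $F$. At each even level, put in those of $R(a,b)$ and $R(b,a)$. These four nodes form a cycle, so the colours are primary. Each occurs exactly once in $G_n$.

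A *necklace* is a directed cycle of objects alternating between types A and B, with $n-2$ leaves of type Y attached to each A. A necklace with $t$ objects of type A is a $t$-fold cover of $G_n$, so every feature in $F$ has value $t$ on it. Features are additive over connected components. It therefore suffices to prove the following claim: if a colour in $F$ of level $j$ occurs in a connected task $H$, then $H$ is a necklace or has at least $kn$ objects, where $k=\lfloor j/2\rfloor$.

The unfolding of $G_n$ is a two-way infinite alternating path with $n-2$ leaves at each A. By Lemma 2.2, $H$ contains a directed walk

$$x_1\to x_2\to\dots\to x_j$$

of objects with alternating types A and B. Call $x_2,\dots,x_{j-1}$ *interior*. These lie at depth at most $j-3$ in the unfolding, so the colour also fixes the types of their neighbours. In particular, an interior A has one out-neighbour of type B and $n-2$ of type Y.

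Suppose first that $x_s=x_{s'}$ for some $s<s'\le2k$. As $s'-s$ is even, $(s,s')\ne(1,j)$, so every object on this closed walk is interior. Each has exactly one in-neighbour and exactly one out-neighbour not of type Y, and both lie on the closed walk. An object of type Y occurs in only one atom. Since $H$ is connected, it is a necklace.

Otherwise, $x_1,\dots,x_{2k}$ include $k$ distinct objects of type A, of which at most one is not interior. Each has $n-1$ out-neighbours. The out-neighbours of an interior A have in-degree 1, so these $k$ sets of out-neighbours are disjoint.

None of the $k$ objects belongs to any of these sets. An interior A has its only in-neighbour of type B. The non-interior A, if there is one, is neither its own out-neighbour nor an out-neighbour of an interior A. Hence $H$ has at least $k(n-1)+k=kn$ objects. □

Formally, let $N(n,L)$ be the least $N$ with the following property: every linear combination of $n$-small colours of level at most $L$ that vanishes on all tasks with at most $N$ objects vanishes on all tasks.

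**Corollary 5.2.** *Let $n\ge r$ and $L\ge2$. Then $N(n,L)\le(\lfloor L/2\rfloor+2)n$. If also $n\ge3$ and some predicate is binary, then $N(n,L)\ge\lfloor L/2\rfloor n$.*

*Proof.* Props. 3.2 and 3.4 rewrite any such combination in terms of $n$-small primary colours of level at most $L$. Theorem 4.3 then gives the upper bound. For the lower bound, take the difference of the two features from Theorem 5.1 with $l=L$. It is not identically zero, by Theorem 4.3. □

This proves (1). Equivalently, two linear heuristics over these features that agree on all tasks with up to $(\lfloor L/2\rfloor+2)n$ objects agree on tasks of every size.

**Corollary 5.3.** *Let $R$ be binary, $n\ge3$ and $L\ge4$. Take any training set that contains $G_n$ and whose tasks all have fewer than $\lfloor L/2\rfloor n$ objects. No optimal solution of MaxFeaturePrune for this training set is lossless.*

*Proof.* The two level-$L$ colours of Theorem 5.1 agree on the training set, and no collected feature depends on them. An optimal solution thus keeps at most one. It is closed under dependency and omits a primary colour, so Theorem 4.4(4) applies. □

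All states of an A$^\star$ search tree have the same objects as its initial state. Extracting more of them therefore cannot prevent this loss. A lower bound of order $nL$ also holds within the legal states of a benchmark used in [9].

**Example 5.4.** In a legal Ferry task, each car is at one location or on the ferry, and has one goal location. The nullary atom of this domain is an isolated node and plays no role. Read a car at $x$ with goal $x'\ne x$ as an arc $x\to x'$, and call a car at its goal *parked*. Let $n\ge6$ and $t\ge1$. A location has type B if it occurs in exactly two atoms, namely one non-goal *at* atom and one unachieved *at* goal. It has type A if it additionally holds exactly $n-5$ parked cars.

Take locations $a,b$ of types A and B, with an arc in each direction, and put the ferry at a third location. This task has $n$ objects. Let $c,c'$ be the colours of $a,b$ at level $4t+1$. In a legal task, one of these colours occurs at $x_0$ exactly when there is a walk $x_{-t}\to\dots\to x_t$ with alternating types. The type of $x_0$ decides which one.

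If two of the $x_i$ coincide, their component is an alternating cycle with its parked cars, where $c$ and $c'$ occur equally often. Otherwise the task has at least $t(n-5)$ parked cars. So $c=c'$ on all legal tasks with at most $t(n-5)$ objects. Now take a path of $2t+3$ locations whose inner locations alternate, with type A in the middle, and put the ferry elsewhere. This task is legal and has $c=1$ and $c'=0$.

## 6 Related Work

The closest work is that of Hao et al. [9], from which we take the notions of redundant and dependent features. Pruning by agreement on a sample was used earlier for description logic features by Bonet et al. [2]. Chen et al. [5] adapted the WL kernel [12] to planning and observed semantically equivalent features in Blocks World, and Chen [4] studied pruning empirically. These works do not characterise the identities that hold on all tasks or bound the size of separating tasks.

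Our basic tools are classical. The use of covers and unfoldings for local indistinguishability goes back to Angluin [1], and switching is a special case of the permutation construction of covers [8]. Krebs and Verbitsky [10] determine asymptotically how many WL iterations are needed to separate nodes in graphs of a given size. We ask instead how large a graph is needed to separate given features.

WL has the distinguishing power of tree homomorphism counts [6, 7], and homomorphism counts are known to be linearly independent [11]. Prop. 3.2 uses the counting style of that literature, but for locally bijective maps. Bordenave and Coste [3] characterise the lists of truncated unfoldings that a graph can realise. Their conditions concern the complete list for one graph, whereas we study identities within a finite feature set and the size of their counterexamples.

Yehudai et al. [13] show that graph neural networks can fail on larger graphs because of local patterns absent from training. In Theorem 5.1, every relevant colour is present in training, and the failure comes from correlations that small tasks cannot break. To our knowledge, neither the basis of Theorem 4.4 nor the bounds in (1) have appeared before.

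## 7 Conclusion and Future Work

When all tasks over the predicates are allowed, the only redundancy among WLFs comes from describing one pattern in several ways. This gives an exact limit on lossless pruning and a simple algorithm that attains it. Recognising the same redundancy from data requires tasks about $L/2$ times as large as those that produced the features, in the worst case.

The main restriction is the absence of state invariants. Our pruning remains lossless when only legal states are considered, but it need not remain minimal, because the separating tasks of Section 4 may be illegal. Finding a basis under mutex groups is a natural next step. It also remains to close the additive gap of $2n$ in (1), and to measure how much of the pruning reported in [9] is explained by patterns.
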